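# The Limit Distribution of the Grouped Fixed Effects Estimator under Possible Group Non-Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We derive the limit distribution of the grouped fixed effects estimator of group-specific slopes when groups are not separated. The number of groups may be overspecified, and groups with equal slopes may have time effects too close for consistent classification. When $N$ and $T$ grow proportionally, the estimator remains $\sqrt{NT}$-consistent for the true slopes and is asymptotically mixed normal, with a nonstandard covariance matrix. The errors need not be Gaussian. Multiplying conventional standard errors by $1+\sqrt{N/T}$ gives valid inference on general linear hypotheses. When the time effects are smooth, a second correction gives asymptotically exact inference and costs nothing under separation. The proof rests on an invariance principle for the exact KMeans optimum whose absolute error tends to zero.

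## 1. Introduction

Panel models with latent groups let slopes and time effects vary across a few unobserved types of units. The leading estimator is the grouped fixed effects (GFE) estimator of Bonhomme and Manresa (2015). Its large-$N$, large-$T$ distribution theory assumes that the number of groups is correct and that the groups are well separated.

This paper asks what the distribution is when that assumption fails. Akgün and Okui (2025) show by simulation that conventional Wald tests then over-reject badly. They note that the limit distribution is generally unavailable, and they avoid it by conditioning on the path of the clustering algorithm. Their tests are exact for Gaussian errors with known variance. For other errors their theory keeps $N$ fixed.

One feature of their simulations suggests that a limit theory exists. When two groups are fitted to a homogeneous panel without time effects, the naive test of equal slopes always rejects. With GFE it rejects with frequency 0.63 at $T=20$ and 0.49 at $T=50$. In the first case the partition fits the noise in the unit-level slopes, which pushes the estimates apart by order $T^{-1/2}$. In the second, the slopes compete with $T$ time effects for influence on the partition.

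We turn this observation into three results.

1. The GFE slope estimator is $\sqrt{NT}$-consistent, has no asymptotic bias, and is mixed normal. Its covariance across groups is that of the estimation errors in the time effects (Theorem 1).
2. Wald statistics can therefore be corrected in closed form, with no truncation sets or sample splitting (Theorem 2).
3. The uncorrected test has a limiting size strictly between its nominal level and one. We bound this size closely in the design above (Theorem 3).

The difficulty is that the estimated partition solves a combinatorial problem driven by noise and has no population limit. The part of the criterion that selects it is of order $N$, while the slopes contribute only order one. Every approximation must therefore have vanishing absolute error.

### Relation to the literature

**Latent group structure.** Bonhomme and Manresa (2015, Supplement S3.1) and Liu, Shang, Zhang and Zhou (2020) study consistency with too many groups. Dzemski and Okui (2021) allow a vanishing share of misclassified units. Fixed-$T$ limit theory, as in Pollard (1982) and Nishi and Okui (2026), requires a unique population optimum and is centered at that optimum rather than at the true slopes. For interactive effects, Moon and Weidner (2015) show under Gaussian errors that superfluous factors leave the limit law of a common slope unchanged. We know of no earlier large-$N$, large-$T$ limit distribution for group-specific GFE slopes without separation.

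**Selective conditional inference.** Gao, Bien and Witten (2024), Chen and Witten (2023), Wan, Sun and Xu (2025) and Chen and Gao (2026) condition on the clustering and rely on Gaussian distribution theory. Neufeld, Perry and Witten (2026) review this approach. Patton and Weller (2023) split the sample. Our guarantees are asymptotic and do not condition on the whole partition. In return, they use the full sample, allow non-Gaussian errors with growing $N$, and give intervals of length of order $(NT)^{-1/2}$.

**High-dimensional asymptotics.** El Karoui et al. (2013) and Sur and Candès (2019) use rotation invariance to study variance inflation in convex problems. Our comparison of error laws uses Lindeberg's method with a smoothed maximum (Chatterjee, 2006), and our deletion of periods follows the cavity method for spin glasses. The usual Lindeberg bound has error $o(N)$. Proposition A.1 obtains $o(1)$ when finitely many columns are replaced. With two groups, our auxiliary criterion is essentially the Hopfield Hamiltonian. Central limit theorems for its overlaps, such as Eichelsbacher and Martschink (2013), concern positive temperature, whereas we need the exact optimum.

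Section 2 gives the model and Section 3 the estimator. Sections 4 and 5 develop tests and confidence sets. Section 6 compares the theory with existing simulations, and Section 7 concludes. All proofs are in the appendices.

*Notation:* $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean or Frobenius norm and inner product, $\|\cdot\|_{op}$ is the operator norm, and $\preceq$ is the semidefinite order. "W.p.a.1" means with probability approaching one.

## 2. Settings

### 2.1 Panel data models with latent group structure

We observe, for $i\le N$ and $t\le T$,
$$Y_{it}=X_{it}'\theta^0_{g_i^0}+\eta^0_{g_i^0t}+\varepsilon_{it},\qquad X_{it}\in\mathbb R^K,\quad g_i^0\in\{1,\dots,G^0\}.$$
Memberships and parameters are nonrandom and may change with $N$. The researcher fits $G\ge G^0$ groups, each with at least $\tau N$ units. The numbers $K,G,G^0$ and $\tau>0$ are fixed.

**Assumption 1.**

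(a) $N/T\to\rho\in(0,\infty)$, and each true group has at least $2G\tau N$ units.

(b) The $\varepsilon_{it}$ are iid from a fixed law with mean zero, variance $\sigma^2$ and all moments finite. Its density is $e^{-u}$, where $u''$ and $u'''$ are bounded.

(c) $X_{it}=\lambda_{g_i^0t}+V_{it}$, where the $\lambda_{ht}$ are nonrandom and uniformly bounded. The $V_{it}$ are independent of the errors and iid from a fixed law with mean zero, nonsingular covariance $\Sigma$ and all moments finite.

Part (b) covers logistic errors. It also covers any centered bounded variable plus an arbitrarily small independent Gaussian.

**Assumption 2.** The true groups can be divided into *classes* such that, for fixed $c,C>0$:

(a) Groups in the same class have the same $\theta^0_h$ and $\lambda_{ht}$.

(b) For $h,h'$ in different classes, $\|\theta_h^0-\theta^0_{h'}\|^2+T^{-1}\sum_t(\eta^0_{ht}-\eta^0_{h't})^2\ge c$.

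(c) Either the errors are Gaussian, or $\max_t|\eta^0_{ht}-\eta^0_{h't}|\le C/\sqrt N$ for $h,h'$ in the same class.

The usual setting is the special case in which $G=G^0$ and each class is one group.

### 2.2 Examples

**Example 1: Too many groups.** The true groups are separated, but $G>G^0$. The no-separation design of Akgün and Okui (2025) has $G^0=1$ and $G=2$.

**Example 2: Weak separation.** Two groups share their slopes, and their time effects differ by $O(N^{-1/2})$. Even an observer who knows all parameters misclassifies a positive share of the units.

**Example 3: Slope homogeneity with Gaussian errors.** If slopes and regressor means are common to all groups, one class suffices. The time effects are then unrestricted, so our main results hold uniformly over every degree of separation in them.

## 3. Estimator

Write $\gamma=(g_1,\dots,g_N)$. The GFE estimator is
$$(\hat\theta,\hat\eta,\hat\gamma)\in\arg\min_{\theta,\eta,\gamma}\sum_{i,t}(Y_{it}-X_{it}'\theta_{g_i}-\eta_{g_it})^2,$$
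subject to the minimum group size. The criterion does not determine the labels, so we attach them uniformly at random. Let $N_g$ be the size of estimated group $g$.

Theorem 1 shows that w.p.a.1 all units in an estimated group have the same true slope. We stack these slopes in $\theta^0(\hat\gamma)\in\mathbb R^{GK}$. On that event, this vector also equals the pseudo-true parameter of Akgün and Okui (2025).

Let $\hat\sigma^2$ be the mean squared residual. Let $\hat\Sigma$ be the sample covariance of $X_{it}$ around its estimated group-period means. For a $G\times G$ matrix $\Omega$ and a fixed $q\times GK$ matrix $R$ of rank $q$, define
$$W(\Omega)=NT\,(R\hat\theta-r)'[R(\Omega\otimes\hat\Sigma^{-1})R']^{-1}(R\hat\theta-r).$$
The naive Wald statistic uses $\hat\Omega_0=\hat\sigma^2\operatorname{diag}(N/N_g)$.

## 4. Test Statistics

### 4.1 Asymptotic analysis

The covariance in our main theorem is built from combinations of periods that remove within-class differences in the time effects.

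**Definition 1.** Fix integers $b>G^0$ and $1\le b'\le b$. Cut the periods into $\lfloor T/b\rfloor$ consecutive batches of length $b$. A *contrast scheme* $\mathcal V\subset\mathbb R^T$ consists of $b'$ nonrandom orthonormal vectors supported on each batch, such that
$$\max_{v\in\mathcal V}\sqrt N\,|v'(\eta_h^0-\eta^0_{h'})|\to0\quad\text{for } h,h' \text{ in the same class.}$$

A scheme always exists with $b'=b-G^0$. In Example 1 the coordinate vectors form one.

Let $\bar\varepsilon_{gt}$ be the mean error of estimated group $g$ in period $t$, and put $\xi_v=\sqrt N(\sum_tv_t\bar\varepsilon_{gt})_{g\le G}$. For any finite family $\xi$ in $\mathbb R^G$, define
$$m_\xi(c)=\sqrt{\pi/2}\;\operatorname{avg}_v|c'\xi_v|,\qquad \mathcal C(\xi)_{gh}=\tfrac14\{m_\xi(e_g+e_h)^2-m_\xi(e_g-e_h)^2\},$$
where $e_g$ is a coordinate vector. This is the robust covariance of Gnanadesikan and Kettenring (1972). Set $\Omega_N=\mathcal C(\xi)$, and let $\mathcal I_N$ record the share and the class of each estimated group.

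**Theorem 1.** *Under Assumptions 1 and 2, the following hold for any contrast scheme.*

*(a) W.p.a.1 each estimated group lies within one class.*

*(b) For some $c_0>0$, w.p.a.1,*
$$c_0I_G\preceq\Omega_N\preceq(1+\sqrt\rho)^2\sigma^2\operatorname{diag}(N/N_g)+o_p(1).$$
*Moreover, $m_\xi(c)^2-c'\Omega_Nc\to_p0$ for every $c\in\mathbb R^G$.*

*(c) We have*
$$(\Omega_N\otimes\Sigma^{-1})^{-1/2}\sqrt{NT}\,\{\hat\theta-\theta^0(\hat\gamma)\}\to_dN(0,I_{GK}),$$
*and the left side is asymptotically independent of $(\Omega_N,\mathcal I_N)$.*

The proof shows that each slope enters the criterion like one extra period of pure noise. If every period were Gaussian, rotating the extra periods with the real ones would give the result. For other errors this symmetry is absent. Proposition A.1 restores it by making finitely many periods Gaussian at vanishing cost. That replacement requires nearly bounded coefficients, so we must first exclude partitions that fit the slope noise closely. Proposition A.2 does so by showing that combinations of real periods fit strictly better.

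### 4.2 Variance estimation

In the next theorem, $W$ is evaluated at $r=R\theta^0(\hat\gamma)$.

**Theorem 2.** *Let Assumptions 1 and 2 hold.*

*(a) For every $\alpha\in(0,1)$,*
$$\limsup\Pr\{W(\hat\Omega_0)>(1+\sqrt{N/T})^2\chi^2_{q,1-\alpha}\}\le\alpha.$$

*(b) Suppose $\max_{h,t}|\eta^0_{h,t+1}-\eta^0_{ht}|=o(N^{-1/2})$. Let $\hat\Omega$ be $\mathcal C$ applied to the vectors $\sqrt{N/2}\,(\hat\eta_{g,2j}-\hat\eta_{g,2j-1})_{g\le G}$, $j\le T/2$. Then $W(\hat\Omega)\to_d\chi^2_q$. If also $G=G^0$ and each class is one group, then $\hat\Omega-\hat\Omega_0\to_p0$.*

*(c) Suppose $G^0=1$ and $R(1_G\otimes I_K)=0$. Let $\hat\Omega$ be $\mathcal C$ applied to $\sqrt N(\hat\eta_{gt}-\hat\eta_{1t})_{g\le G}$, $t\le T$. Then $W(\hat\Omega)\to_d\chi_q^2$, whatever the time effects.*

The condition in (b) holds when the time effects are Lipschitz functions of $t/T$. Neither (a) nor (b) requires knowledge of $G^0$ or of the classes.

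### 4.3 The naive test

**Theorem 3.** *Let Assumption 1 hold with Gaussian errors, $G^0=1$ and $G=2$. Let $R=(1,-1)\otimes R_0$ and $r=0$, and put*
$$\kappa_-=1+\tfrac2\pi(2\sqrt\rho+\rho),\qquad\kappa_+=\big(1+\sqrt{2\rho/\pi}\big)^2.$$
*Every limit point of the rejection probability of the naive test lies between $\Pr(\kappa_-\chi^2_q>\chi^2_{q,1-\alpha})$ and $\Pr(\kappa_+\chi^2_q>\chi^2_{q,1-\alpha})$.*

Since $\kappa_-\ge(2/\pi)(1+\sqrt\rho)^2$, no valid deterministic multiplier of the naive standard errors can improve on $1+\sqrt\rho$ by more than a factor $\sqrt{\pi/2}\approx1.25$.

## 5. Confidence Sets

For $q=1$, let $\mathrm{se}$ be the conventional standard error of $R\hat\theta$. By Theorem 2(a), the interval
$$R\hat\theta\pm z_{1-\alpha/2}\,\big(1+\sqrt{N/T}\big)\,\mathrm{se}$$
covers $R\theta^0(\hat\gamma)$ with asymptotic probability at least $1-\alpha$. Under the condition of Theorem 2(b), inverting $W(\hat\Omega)$ gives asymptotically exact coverage. Both intervals have length $O_p((NT)^{-1/2})$. Taking $R=I_{GK}$ gives simultaneous confidence sets whose coverage does not depend on how the groups are labeled.

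## 6. Monte Carlo Evidence

We report no new simulations. The table sets the bounds of Theorem 3 beside the naive GFE rejection rates in Akgün and Okui (2025, Experiment 1, DGP1), where $N=120$ and $\alpha=0.05$.

| $T$ | $q$ | Theorem 3 with $\rho=N/T$ | Reported rate |
|---|---|---|---|
| 20 | 2 | 0.69–0.71 | 0.63 |
| 20 | 1 | 0.49–0.51 | 0.42 |
| 50 | 2 | 0.51–0.55 | 0.49 |
| 50 | 1 | 0.36–0.38 | 0.36 |

The limits are somewhat higher than the reported rates, which come from short panels and an iterative algorithm. They reproduce the magnitude of the distortion and its dependence on $T$ and $q$.

## 7. Conclusion

With grouped time effects and proportional $N$ and $T$, superfluous or weakly separated groups change the covariance of the slope estimator. They do not change its rate or its centering.

The theory has limits. It concerns the global minimizer, which Lloyd-type algorithms can miss in high dimension (Lederman et al., 2026). It assumes iid errors and strictly exogenous regressors. It does not cover groups whose slopes are unequal while both slopes and time effects approach each other. For non-Gaussian errors, it leaves open separations between the weak and strong regimes of Assumption 2.

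# Appendices

Throughout, we rescale so that $\sigma=1$ and $\Sigma=I_K$. We write $x\prec y$ if $x=O(N^\iota y)$ for every $\iota>0$. A random matrix is *standard* if its entries are independent, with mean zero, variance one and uniformly bounded moments of each order.

## A. Technical appendix for an auxiliary clustering problem

Let $\mathcal G$ be the set of assignments in which every group has at least $\tau N$ units and lies within one class. All maxima over $\gamma$ are over $\mathcal G$. Let $P_\gamma$ be the projection on the group dummies.

For $w\in\mathbb R^{G\times p}$ with rows $w_g'$, let $D(\gamma,w)$ be the $N\times p$ matrix with rows $w_{g_i}'/\sqrt N$. Then $\sqrt\tau\|w\|\le\|D(\gamma,w)\|\le\|w\|$. Put
$$Q(\gamma,w;x)=2\langle D(\gamma,w),x\rangle-\|D(\gamma,w)\|^2.$$
Its maximum over $w$ is $\|P_\gamma x\|^2$. The maximizer $w(\gamma,x)$ is $\sqrt N$ times the matrix of group means of $x$.

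The data are $n\asymp N$ batches $Z_j=\mu_j+\varepsilon_j\in\mathbb R^{N\times b}$, with errors as in Assumption 1(b). The $\mu_j$ are nonrandom, $\|\mu_j\|\le C$, and $\mu_jo_j=0$ for some unit vector $o_j$. Write $Z=(Z_1,\dots,Z_n)$.

Suppose $x$ is standard with polynomially many entries, and $F$ is a maximum of affine functions whose gradients have norm at most $r$. The Efron–Stein inequality gives
$$\operatorname{Var}F(x)\le r^2E\max_k(x_k-\tilde x_k)^2\prec r^2,\tag{1}$$
where $\tilde x$ is an independent copy. Combining this with $E\|\varepsilon\|_{op}\le C\sqrt N$ (Latała, 2005), we obtain
$$\max_\gamma\sum_j\|P_\gamma Z_j\|^2\le G\|Z\|_{op}^2,\qquad E\|Z\|^2_{op}\le Cn,\qquad\Pr(\|Z\|^2_{op}>Cn)\prec N^{-1}.\tag{2}$$
Let $\mathcal B$ be a uniformly random subset, of given size, of at least $n/4$ batches. If $\gamma$ is chosen without reference to $\mathcal B$, then (2) gives
$$E\sum_{j\in\mathcal B}\|P_\gamma Z_j\|^2\le C|\mathcal B|.\tag{3}$$

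A *base criterion* is a function
$$\mathcal H(\gamma)=H(\gamma)+\sum_{j\in\mathcal A}\|P_\gamma Z_j\|^2,$$
where $|\mathcal A|\ge n/4$ and $H$ is independent of $(\varepsilon_j)_{j\in\mathcal A}$. All bounds below are uniform in $H$, so we may condition on it.

### A.1 Lemmas

**Lemma A.1.** *Let $\mathcal H$ be a base criterion and $x$ an independent standard $N\times p$ matrix, with $p\le n/4$. For $r\ge1$, put*
$$U(x)=\max_{\gamma,\|w\|\le r}\{\mathcal H(\gamma)+2\langle D(\gamma,w),x\rangle\}-\max\mathcal H.$$
*Then $(EU(x)^2)^{1/2}\prec r^2+p$.*

*Proof.* Let $y$ be an entry of $Z_jo_j=\varepsilon_jo_j$, and let $s$ be the sign of $y-\operatorname{med}y$. Then $s$ is a uniform sign and $E[y\mid s]=c_js$, where
$$c_j=E|y-\operatorname{med}y|\ge E|y|/2\ge c>0.$$
Let $\omega$ be an independent $N\times p$ matrix of uniform signs. Let $\mathcal H^-$ omit a random set $\mathcal B\subset\mathcal A$ of $p$ batches. By (3) and Jensen's inequality,
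$$\begin{aligned}E\max\{\mathcal H+c^2\|P_\gamma\omega\|^2\}&\le E\max\{\mathcal H^-+c^2\|P_\gamma\omega\|^2\}+Cp\\&\le E\max\Big\{\mathcal H^-+\sum_{j\in\mathcal B}\|P_\gamma Z_jo_j\|^2\Big\}+Cp\le E\max\mathcal H+Cp.\end{aligned}$$
Thus $\Gamma=\max\{\mathcal H+c^2\|P_\gamma\omega\|^2\}-\max\mathcal H$ has mean at most $Cp$.

Every $\gamma$ satisfies $\mathcal H(\gamma)-\max\mathcal H\le-(c^2\|P_\gamma\omega\|^2-\Gamma)_+$. Hence, for $M\ge0$,
$$U(M\omega)\le\sup_{m\ge0}\{2Mrm-(c^2m^2-\Gamma)_+\}\le C(M^2r^2+Mr\sqrt\Gamma).$$
The function $U^2$ is convex. Symmetrization and contraction give $EU(x)^2\le EU(M\omega)^2$, where $M=\max_k|x_k-\tilde x_k|$ is independent of $\omega$. Since $EM^4\prec1$, the claim follows. ∎

**Lemma A.2.** *Let $|\mathcal A|\ge n/4$, fix unit vectors $v_j$, and put $w_j=w(\gamma,\varepsilon_jv_j)\in\mathbb R^G$. There are $c_1,C_1>0$ such that, outside an event of probability $\prec N^{-1}$,*
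$$|\mathcal A|^{-1}\sum_{j\in\mathcal A}w_jw_j'\,\mathbf 1\{\|w_j\|\le C_1\}\succeq c_1I\quad\text{for all }\gamma.$$

*Proof.* By (2), for large $C_1$ at most a quarter of the $w_j$ have norm above $C_1$, whatever $\gamma$ is.

Fix $\gamma$ and a unit vector $c$. The $c'w_j$ are independent linear combinations of errors, with coefficient norm at least one. By Stam's inequality, their Fisher information is at most $Eu'(\varepsilon_{it})^2$. Their densities are therefore uniformly bounded. The probability that half of them satisfy $|c'w_j|\le2\delta$ is at most $2^{|\mathcal A|}(C\delta)^{|\mathcal A|/2}$.

For small fixed $\delta$, this stays exponentially small after a union bound over $G^N$ assignments and a $(\delta/C_1)$-net of the sphere. So for every $\gamma$ and every unit $c$, a quarter of the indices have $\|w_j\|\le C_1$ and $|c'w_j|\ge\delta$. Take $c_1=\delta^2/4$. ∎

The next lemma shows that the freedom to rotate between two Gaussian vectors is worth an unbounded amount.

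**Lemma A.3.** *Let $(c_k,d_k)$ be finitely many scalars and vectors with $\sqrt\tau B\le\|d_k\|\le2B$, where $B\ge1$. Let $z,z'$ be independent standard Gaussian vectors. For $e\in\mathbb R^2$, put*
$$f(e)=\max_k\{c_k+2\langle d_k,e_1z+e_2z'\rangle-\|e\|^2\|d_k\|^2\}.$$
*Then $E\max_{\|e\|\le2}f(e)-Ef(1,0)\ge\Lambda(B)$. The function $\Lambda$ depends only on $\tau$, and $\Lambda(B)\to\infty$ as $B\to\infty$.*

*Proof.* Suppose the difference is at most $M$, where $M\ge1$. We bound $B$ in terms of $M$ and $\tau$.

Write $f^*=\max_{\|e\|\le2}f(e)$ and $f_s=f(\sqrt{1-s^2},s)$. All the $f_s$ have the same law. By Markov's inequality, the event
$$\mathcal E_s=\{f^*-f_0\le4M,\ f^*-f_s\le4M\}$$
has probability at least $1/2$.

Take $s\in[1/B,1]$, and let $d$ be the vector attaining $f_s$. On $\mathcal E_s$, raising $e_2$ by $1/B$ gains at most $4M$. This gives
$$\langle d,z'\rangle\le4sB^2+2MB+2B\le8MsB^2.$$
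Put $y=5M/\tau$ and define $T_s(z,z')=(z,\,z'+yd/(sB^2))$. For fixed $z$, the vector $2sd$ is a subgradient of a convex function of $z'$, so $T_s$ is injective. It is also a translation on each of finitely many pieces. Comparing Gaussian densities yields
$$\Pr(T_s\mathcal E_s)\ge\tfrac12\exp(-8My-2y^2).$$

The map leaves $f_0$ unchanged and raises $f_s$ by at least $2\tau y=10M$. For $s'\le\tau s/40$, it raises $f_{s'}$ by at most $8ys'/s\le M$. So on $T_s\mathcal E_s$ we have $f_s-f_0\ge6M$ and $f_{s'}-f_0\le5M$. The sets $T_s\mathcal E_s$ with $s=(\tau/40)^j\ge1/B$ are therefore disjoint. This bounds their number, and hence $B$. ∎

### A.2 An invariance principle

**Proposition A.1.** *Fix $p$ and $c>0$. Let $L$ be an integer with $N^c\le L\le N^{1/20}$, and let $1\le r\le L^{1/30}$. Let $\mathcal H$ be a base criterion with nonrandom $H$ and $|\mathcal A|\ge n/2$. For a nonrandom set $\mathcal W\subset\{a\in\mathbb R^{G\times p}:\|a\|\le r\}$ and a nonrandom function $|\psi|\le Cr^2$, put*
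$$F(x)=\sup_{\gamma,\,a\in\mathcal W}\{\mathcal H(\gamma)+\psi(\gamma,a)+2\langle D(\gamma,a),x\rangle\}.$$
*Let $\mathcal S\subset\mathcal A$ be uniformly random of size $L$, and let $\mathcal F$ be generated by $\mathcal S$ and $(\varepsilon_j)_{j\in\mathcal A\setminus\mathcal S}$. If $x,\tilde x$ are standard $N\times p$ matrices independent of everything else, then*
$$E\big|E[F(x)-F(\tilde x)\mid\mathcal F]\big|\prec L^{-1/20}.$$

*Proof.* We smooth the maximum over coefficients and keep the exact maximum over $\gamma$. The errors in $\mathcal S$ then smooth the remaining kinks.

*Step 1: restricting the coefficients.* Write $\sum_{j\in\mathcal S}\|P_\gamma Z_j\|^2=\max_dQ(\gamma,d;Z_{\mathcal S})$. Let $F^\circ$ be $F$ with $d$ restricted to
$$\mathcal D=\{d\in\mathbb R^{G\times bL}:\ \|d\|^2\le L^{5/4},\ dd'\succeq c_1LI/2\}.$$
The assignment attaining $F(x)$ does not depend on $\mathcal S$. By (3), its $d$ violates the first constraint with probability $O(L^{-1/4})$. Also $dd'\succeq\sum_{j\in\mathcal S}w_jw_j'$, where $w_j=w(\gamma,\varepsilon_jo_j)$. By Lemma A.2 and Chebyshev's inequality, the second constraint fails with probability $O(1/L)$. Thus $\Pr\{F(x)\ne F^\circ(x)\}=O(L^{-1/4})$, and likewise for $\tilde x$.

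We have $|F(x)-\max\mathcal H|\le Cr^2+U(x)$. By Lemma A.1, $F(x)-F(\tilde x)$ has $L^2$ norm $\prec r^2$. So does $F^\circ(x)-F^\circ(\tilde x)$, because the restricted maximum over $d$ can be absorbed into $H$. By the Cauchy–Schwarz inequality, replacing $F$ by $F^\circ$ in the difference costs $\prec r^2L^{-1/8}$.

*Step 2: smoothing.* Condition on $\mathcal F$. Put $y=\varepsilon_{\mathcal S}$, $z=(x,y)$ and $w=(a,d)$, so that $\|w\|\le\bar r=2L^{5/8}$. Take an $N^{-2}$-net $\mathcal N$ of $\mathcal W\times\mathcal D$ with $\log|\mathcal N|\prec L$. For $w\in\mathcal N$, let
$$F_w(z)=\max_\gamma\{\mathcal H^-(\gamma)+\Psi(\gamma,w)+2\langle D(\gamma,w),z\rangle\}.$$
Here $\mathcal H^-$ omits the batches in $\mathcal S$. The term $\Psi$ is the supremum of $\psi(\gamma,a)+Q(\gamma,d;\mu_{\mathcal S})$ over admissible points within $N^{-2}$ of $w$, so $|\Psi|\le C\bar r^2$. With $\beta=L^2$, the convex function
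$$\Phi(z)=\beta^{-1}\log\sum_{w\in\mathcal N}e^{\beta F_w(z)}$$
satisfies $E|\Phi(z)-F^\circ(x)|\prec1/L$.

*Step 3: expansion in one row.* Fix $i$ and all other rows. Let $z^{(i)}$ be $z$ with row $i$ set to zero. Let $\mathbb E_w$ and $\mathbb V_w$ denote mean and variance under weights proportional to $e^{\beta F_w(z^{(i)})}$.

For some constants $c_g$ with $\max_gc_g=0$,
$$F_w(z)-F_w(z^{(i)})=\max_g\{c_g+2w_g'z_i/\sqrt N\}=\ell_w(z_i)+k_w(z_i).$$
Here $\ell_w$ is the linear term for an index with $c_g=0$, and $k_w$ is nonnegative and convex. Both $\ell_w$ and $\ell_w+k_w$ are bounded in absolute value by $\Delta=2\bar r\|z_i\|/\sqrt N$. Every moment norm of $\Delta$ is $O(L^{9/8}N^{-1/2})$. Expanding the cumulant generating function gives
$$\Phi(z)-\Phi(z^{(i)})=\mathbb E_w\ell_w+\tfrac\beta2\mathbb V_w\ell_w+\mathbb E_wk_w+O(\beta\Delta\,\mathbb E_wk_w+\beta^2\Delta^3).\tag{4}$$
The first two terms have the same expectation for $x_i$ and $\tilde x_i$.

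*Step 4: the kink.* Put $A=d'(dd')^{-1}a$. Then $dA=a$ and $\|A\|\le\delta:=Cr/\sqrt L$. Hence $k_w(x_i,y_i)=k_w(0,y_i+Ax_i)$. A change of variables gives
$$Ek_w(x_i,y_i)=E\Big[k_w(0,y_i)\exp\sum_t\{u(y_{it})-u(y_{it}-(Ax_i)_t)\}\Big].$$
For small $\iota>0$, consider the event $\{\|x_i\|\le N^\iota,\ \|A'u'(y_i)\|\le\delta N^\iota\}$. On it, the exponential is at most 2. It also equals a quadratic polynomial in $x_i$, with coefficients depending on $y_i$, plus $O(\delta^3N^{6\iota})$.

The entries of $u'(y_i)$ are independent and centered with all moments finite, and $u'$ is Lipschitz. So the event fails with probability smaller than any power of $N$, both for $(x_i,y_i)$ and for $(x_i,y_i+Ax_i)$. Since the first two moments of $x_i$ and $\tilde x_i$ agree, we obtain
$$|Ek_w(x_i,y_i)-Ek_w(\tilde x_i,y_i)|\prec\delta^3Ek_w(0,y_i)+N^{-3}.\tag{5}$$
The same argument gives, for $x_i$ and for $\tilde x_i$,
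$$E[\Delta k_w(x_i,y_i)]\prec L^{9/8}N^{-1/2}Ek_w(0,y_i)+N^{-3}.\tag{6}$$

*Step 5: summation.* Let each row of $z^s$ independently use $x_i$ with probability $s$ and $\tilde x_i$ otherwise. The derivative of $E\Phi(z^s)$ is the sum over $i$ of the expected effect of switching row $i$. By (4)–(6),
$$\Big|\frac{d}{ds}E\Phi(z^s)\Big|\prec(\delta^3+\beta L^{9/8}N^{-1/2})\sum_iE\,\mathbb E_wk_w(0,y_i)+L^8N^{-1/2}.$$
Jensen's inequality and convexity give
$$\sum_iE\,\mathbb E_wk_w(0,y_i)\le\sum_iE[\Phi(z^s)-\Phi(z^{s,(i)})]\le E\langle\nabla\Phi(z^s),z^s\rangle\le E\Phi(2z^s)-\Phi(0),$$
where $\nabla\Phi$ is a subgradient. Apply Lemma A.1 given the row choices. After averaging over $\mathcal F$, the last expression is $\prec\bar r^2$. The total error is therefore
$$\prec r^2L^{-1/8}+L^{-1}+r^3L^{-1/4}+L^8N^{-1/2}\prec L^{-1/20}.\qquad∎$$

### A.3 The rate

From now on, $\mathcal H$ is a base criterion containing all $n$ batches, and $z$ is an independent standard Gaussian $N\times K$ matrix. Put
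$$F(a)=\max_\gamma\{\mathcal H(\gamma)+Q(\gamma,a;z)\}.$$

**Proposition A.2.** *For any $C_0$ and $\iota_0\in(0,1/20)$, there is $\delta>0$ such that w.p.a.1*
$$F(a)\le F(0)-\delta\|a\|^2\quad\text{whenever } N^{\iota_0}\le\|a\|\le C_0\sqrt N.$$

*Proof.* First fix $a$ with $N^{\iota_0}/2\le\|a\|\le3C_0\sqrt N$. For a large constant $B$, put $k=\lfloor\|a\|^2/B^2\rfloor$ and $\bar a=a/\sqrt k$. Then $B\le\|\bar a\|\le2B$ and $2Kk\le n/2$.

Draw a random set $\mathcal B$ of $2Kk$ batches, and let $\mathcal H^-$ omit them. Arrange their vectors $Z_jo_j$ into standard $N\times2K$ matrices $x_1,\dots,x_k$. Define
$$F^-=\max_\gamma\{\mathcal H^-(\gamma)+Q(\gamma,a;z)\},$$
$$F^+=\max_\gamma\Big\{\mathcal H^-(\gamma)+\sum_{l\le k}\max_{\|e\|\le2}Q(\gamma,(e_1\bar a,e_2\bar a);x_l)\Big\}.$$
Since $Q(\gamma,\cdot\,;x_l)\le\|P_\gamma x_l\|^2$, we have $F^+\le F(0)$.

Given $\mathcal B$, take $\mathcal S$ and $\mathcal F$ as in Proposition A.1, with $\mathcal A=\mathcal B^c$ and $L=\lfloor N^{\iota_0}\rfloor$. Replace the $x_l$ by Gaussian matrices one at a time, absorbing the other summands into $H$. This changes $E[F^+\mid\mathcal F]$ by $\prec kL^{-1/20}$ in $L^1$.

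Next replace the inner maxima by their values at $e=(1,0)$, one at a time. By Lemma A.3, each replacement lowers the conditional mean by at least $\Lambda(B)$. What remains has the conditional law of $F^-$. Thus $E[F^+-F^-\mid\mathcal F]\ge k\Lambda(B)$, up to that $L^1$ error.

By (3), deleting the batches in $\mathcal S$ changes $F^\pm$ by $O(L)$ in $L^1$. After this deletion, their conditional variances are $\prec\|a\|^2$ by (1). So
$$E\big|F^\pm-E[F^\pm\mid\mathcal F]\big|\prec L+\|a\|\prec kN^{-\iota_0}.$$
Markov's inequality now gives
$$\Pr\{F^+-F^-<k\Lambda(B)/2\}\prec N^{-\iota_0/20}.\tag{7}$$

Let $\mathcal E=\{\|Z\|_{op}^2\le Cn\}$. Given any $(Z,z)$ in $\mathcal E$, (2) shows that $F(a)\le F^-+C_2k$ with probability at least $1/2$ over $\mathcal B$. The constant $C_2$ does not depend on $B$. Choose $B$ so that $\Lambda(B)\ge2(C_2+1)$. If also $F(a)>F(0)-k$, then the event in (7) occurs. Therefore
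$$\Pr\{F(a)>F(0)-k,\ \mathcal E\}\prec N^{-\iota_0/20}.$$

Finally, cover each dyadic shell $s\le\|a\|\le2s$ by a cubic grid of mesh $\delta's$. There are $O(\log N)$ grid points in all, so a union bound applies. Any $a$ in the shell is a convex combination of the vertices $a^m$ of its cube. Hence $F(a)\le\max_mF(a^m)+C\delta'^2s^2$. Take $\delta'$ small relative to $1/B$. ∎

### A.4 Asymptotic rotation invariance

Put $r=N^{1/2000}$. Let $(\hat\gamma,\hat a)$ have uniformly random labels and satisfy, w.p.a.1,
$$\|\hat a\|\le r/2,\qquad\mathcal H(\hat\gamma)+Q(\hat\gamma,\hat a;z)\ge\max_{\|a\|\le r}F(a)-N^{-1/10}.\tag{8}$$
Let $O_j$ be $b\times b'$ matrices with orthonormal columns and $\max_j\|\mu_jO_j\|\to0$. Draw distinct batches $j_1,\dots,j_J$ at random, and set
$$\hat W_J=\big(\hat a,\ w(\hat\gamma,\varepsilon_{j_1}O_{j_1}),\dots,w(\hat\gamma,\varepsilon_{j_J}O_{j_J})\big).$$
Let $\mathcal I(\gamma)$ record the shares and classes of the groups.

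**Proposition A.3.** *Fix $J$ and an orthogonal matrix $\Pi$. Let $\phi(\mathcal I,W)$ be bounded and Lipschitz, and zero unless $WW'\succeq I$. Then*
$$E\phi(\mathcal I(\hat\gamma),\hat W_J)-E\phi(\mathcal I(\hat\gamma),\hat W_J\Pi)\to0.$$

*Proof.* *Step 1: passing to Gaussian errors.* Let $\mathcal H^-$ omit the drawn batches. Put
$$x=(z,\varepsilon_{j_1},\dots,\varepsilon_{j_J}),\quad m=(0,\mu_{j_1},\dots,\mu_{j_J}),\quad O=\operatorname{bdiag}(I_K,O_{j_1},\dots,O_{j_J}).$$
For $\|w\|\le r$, define $\mathcal L(\gamma,w)=\mathcal H^-(\gamma)+Q(\gamma,w;m+x)$. Let $\hat w=(\hat a,w(\hat\gamma,Z_{j_1}),\dots,w(\hat\gamma,Z_{j_J}))$. By (3) and (8), w.p.a.1 $(\hat\gamma,\hat w)$ is feasible and maximizes $\mathcal L$ to within $N^{-1/10}$. Also $\hat wO=\hat W_J+o(1)$.

Let $\Psi(\gamma,w)$ be the average over relabelings of $\phi(\mathcal I(\gamma),wO)-\phi(\mathcal I(\gamma),wO\Pi)$. Since $\phi$ can be replaced by $-\phi$, it suffices to show $\limsup E\Psi(\hat\gamma,\hat w)\le0$.

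Put $\lambda=N^{-1/500}$, $F_\lambda(x)=\max(\mathcal L+\lambda\Psi)$ and $F_0(x)=\max\mathcal L$. We always have $|F_\lambda-F_0|\le C\lambda$, so
$$E\Psi(\hat\gamma,\hat w)\le\lambda^{-1}E[F_\lambda(x)-F_0(x)]+o(1).$$
Apply Proposition A.1 with $L=\lfloor N^{1/20}\rfloor$, given the drawn indices. Making $x$ Gaussian changes the right side by $\prec N^{-1/400}/\lambda=N^{-1/2000}$.

Now let $x$ be Gaussian. Let $(\gamma_\lambda,w_\lambda)$ and $(\gamma_0,w_0)$ be the two maximizers, with ties broken by a fixed ordering of $\mathcal G$. Since $F_\lambda-F_0\le\lambda\Psi(\gamma_\lambda,w_\lambda)$, it remains to show $E\Psi(\gamma_\lambda,w_\lambda)\to0$.

*Step 2: stability.* Let $D_\lambda$ and $D_0$ be the values of $D$ at the two maximizers, and put $\Delta=\|D_\lambda-D_0\|$. For an independent Gaussian copy $\tilde x$ and $s\in(0,1)$,
$$F_0(x+s\tilde x)\ge F_0(x)-C\lambda+2s\max\{\langle D_0,\tilde x\rangle,\langle D_\lambda,\tilde x\rangle\}.$$
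Take expectations, then use convexity and Lemma A.1:
$$cs\,E\Delta-C\lambda\le EF_0(\sqrt{1+s^2}\,x)-EF_0(x)\le s^2E[F_0(2x)-F_0(x)]\prec s^2r^2.$$
With $s=\sqrt\lambda/r$, this gives $E\Delta\prec r\sqrt\lambda=N^{-1/2000}$.

Suppose $\Psi$ is nonzero at one of the two maximizers. The rows of its $w$ are then at mutual distance at least one. Each of its groups shares at least $\tau N/G$ units with some group of the other assignment. These two groups have the same class, and their rows differ by $O(\Delta)$. For small $\Delta$ the matching is a bijection, and it fails for only $O(\Delta^2N)$ units. Hence $\Psi(\gamma_\lambda,w_\lambda)-\Psi(\gamma_0,w_0)\to_p0$.

*Step 3: symmetry.* Replacing $m$ by $m(I-OO')$ changes the law of $m+x$ by $o(1)$ in total variation. That law is then invariant under right multiplication by the orthogonal matrix $\tilde\Pi=I-OO'+O\Pi O'$. This operation fixes $\gamma_0$ and sends $w_0$ to $w_0\tilde\Pi$. Since $\tilde\Pi O=O\Pi$, we get $E\Psi(\gamma_0,w_0)=o(1)$. ∎

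## B. Technical appendix for GFE

Let $S$ be the $N\times K$ matrix with rows $T^{-1/2}\sum_t\varepsilon_{it}V_{it}'$. Let $V_i$ and $\varepsilon_i$ hold the observations of unit $i$. Moment bounds and the argument for (2) show that w.p.a.1:

- $\|S\|\le C\sqrt N$;
- $\max_i\|V_i'V_i/T-I\|\le N^{-2/5}$;
- $\varepsilon$ and each coordinate of $V$, as $N\times T$ matrices, have operator norm at most $C\sqrt N$.

### B.1 Lemmas

**Lemma B.1.** *W.p.a.1 $\hat\gamma\in\mathcal G$. Moreover, $\hat\sigma^2\to_p1$ and $\hat\Sigma\to_pI$.*

*Proof.* Let $\Delta_i$ be the fitted minus the true regression function of unit $i$. Call $\|\Delta_i\|^2-2\varepsilon_i'\Delta_i$ its excess loss. A refinement of the true partition is feasible, so the total excess loss is at most zero.

Consider the cell of $m$ units in estimated group $g$ and true group $h$. There $\Delta_i=V_i\delta+\zeta$, where $\delta=\hat\theta_g-\theta_h^0$ and $\zeta_t=\lambda_{ht}'\delta+\hat\eta_{gt}-\eta^0_{ht}$. Put $d_{gh}^2=T\|\delta\|^2+\|\zeta\|^2$. By the bounds above, the excess loss of the cell is at least
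$$(m/2-C\sqrt m)\,d_{gh}^2-C\sqrt{mN}\,d_{gh}.$$
It is also at least $-CmN$. So every cell has excess loss between $-CN$ and $CN$. This gives $\hat\sigma^2\to_p1$, and $d_{gh}\le C$ in every cell with $m\ge\tau N/G$.

Let $(g,h(g))$ be the largest cell of estimated group $g$. Let $(g(h),h)$ be the largest cell of true group $h$, which has at least $2\tau N$ units. In these cells $d\le C$. Any unit of the relevant true group, if assigned there, has excess loss $O(\sqrt T)$.

Suppose unit $i$ lies in a cell $(g,h)$ with $h$ and $h(g)$ in different classes. Then $\Delta_i$ is within $O(1)$ of $V_i\delta^0+\zeta^0$, where $\delta^0,\zeta^0$ use the true parameters of $h(g)$ in place of the estimates. These vectors take finitely many nonrandom values, and $\bar d^2=T\|\delta^0\|^2+\|\zeta^0\|^2\ge cT$. Moment bounds give, w.p.a.1 and uniformly in $i$,
$$\|V_i\delta^0+\zeta^0\|\ge\bar d/2,\qquad|\varepsilon_i'(V_i\delta^0+\zeta^0)|\le N^{1/4}\bar d.$$
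So unit $i$ has excess loss at least $c'T$. Move it to $g(h)$. If this makes $g$ too small, move one unit of true group $h(g)$ from $g(h(g))$ into $g$. The loss falls by at least $c'T-O(\sqrt T)$, a contradiction.

Thus $\hat\gamma\in\mathcal G$. Demeaning then removes $\lambda$ exactly and removes only $O(N)$ from the sums of squares of $V$. Hence $\hat\Sigma\to_pI$. ∎

We now embed the model in Appendix A. Let $\mu_{it}=\eta^0_{g_i^0t}-\eta^0_{ht}$, where $h$ is the first group in the class of unit $i$. Put $\tilde Y=\mu+\varepsilon$.

- If the bound in Assumption 2(c) holds, cut $\tilde Y$ into the batches of the contrast scheme, and let $O_j$ hold its vectors.
- Otherwise the errors are Gaussian. Complete $\mathcal V$ to an orthonormal basis and rotate $\tilde Y$ accordingly. Put the columns $\tilde Yv$, $v\in\mathcal V$, into batches of length $G^0+1$, with $O_j=I$.

The vectors $o_j$ exist because $\mu$ has rank at most $G^0$. The remaining columns define $H$, so that $\mathcal H(\gamma)=\|P_\gamma\tilde Y\|^2$ is a base criterion. Omitting boundedly many contrasts changes $m_\xi$ by only $O_p(N^{-1/2})$.

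Let $\hat a$ have rows $\sqrt{NT}\{\hat\theta_g-\theta^0_g(\hat\gamma)\}'$.

**Lemma B.2.** *On an enlarged probability space, there is a standard Gaussian $z$, independent of $\varepsilon$, for which (8) holds.*

*Proof.* *Step 1: coupling.* Zaitsev (1987), with Strassen's theorem, gives the following. Consider a sum of independent centered vectors in $\mathbb R^K$, each bounded by $M$. For each $y>0$, it can be coupled with a centered Gaussian vector of equal covariance so that their distance exceeds $y$ with probability at most $C_Ke^{-y/(C_KM)}$.

Apply this to row $i$ of $S$ given $\varepsilon$. Truncate $V_{it}$ at $N^\iota$, recenter, and take $y=M\log^2N$. The conditional covariance of the row is $(\|\varepsilon_i\|^2/T)I$, and $E(\|\varepsilon_i\|/\sqrt T-1)^2=O(1/N)$. So the expected squared 2-Wasserstein distance from its conditional law to $N(0,I)$ is $\prec1/N$. Coupling the rows optimally and independently given $\varepsilon$ produces $z$ with $E\|S-z\|^2\prec1$.

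*Step 2: the criterion.* Let $V(\gamma,a)$ have entries $V_{it}'a_{g_i}/\sqrt{NT}$. After the time effects are profiled out, w.p.a.1 $(\hat\gamma,\hat a)$ maximizes
$$\mathcal M(\gamma,a)=\|\tilde Y\|^2-\|(I-P_\gamma)\{\tilde Y-V(\gamma,a)\}\|^2.$$
Put $\mathcal M^*(\gamma,a)=\mathcal H(\gamma)+Q(\gamma,a;z)$. Then
$$\mathcal M-\mathcal M^*=2\langle D,S-z\rangle+2\langle\mu-P_\gamma\tilde Y,V(\gamma,a)\rangle+\big\{\|D\|^2-\|(I-P_\gamma)V(\gamma,a)\|^2\big\}.\tag{9}$$
Write $\operatorname{gap}(\gamma)=\max\mathcal H-\mathcal H(\gamma)$. Comparing $\gamma$ with a refinement of the true partition gives
$$\|(I-P_\gamma)\mu\|^2\le\operatorname{gap}(\gamma)+CN+C\sqrt N\|(I-P_\gamma)\mu\|.$$
Hence $\|\mu-P_\gamma\tilde Y\|^2\le C\{N+\operatorname{gap}(\gamma)\}$. This matrix has bounded rank, and $\|V(\gamma,a)\|_{op}\le C\|a\|/\sqrt N$. So for any $\iota>0$, w.p.a.1 and for all $(\gamma,a)$,
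$$|\mathcal M-\mathcal M^*|\le\big\{N^\iota+C\sqrt{\operatorname{gap}(\gamma)/N}\big\}\|a\|+N^{-1/3}\|a\|^2.\tag{10}$$

*Step 3: localization.* We have $\mathcal M(\hat\gamma,\hat a)\ge F(0)$ and $Q(\gamma,a;z)\le C\sqrt N\|a\|-\tau\|a\|^2$. With (10), these give $\|\hat a\|\le C\sqrt N$ and $\operatorname{gap}(\hat\gamma)\le CN$. Proposition A.2, with $\iota<\iota_0=1/4000$, then gives $\|\hat a\|\le N^{\iota_0}\le r/2$.

Let $(\gamma^*,a^*)$ maximize $\mathcal M^*$ over $\|a\|\le r$. Both this pair and $(\hat\gamma,\hat a)$ satisfy $\mathcal M^*\ge F(0)-r^2$, so $2\langle D,z\rangle\ge\operatorname{gap}-r^2$ at each. With $U$ as in Lemma A.1 for radius $2r$, we also have $4\langle D,z\rangle-\operatorname{gap}\le U(z)$. Thus w.p.a.1 both assignments belong to
$$\mathcal T=\{\gamma:\operatorname{gap}(\gamma)\le r^3\}.$$

*Step 4: counting $\mathcal T$.* Apply Lemma A.1 with a Gaussian $N\times G$ matrix and $w=I_G$. W.p.a.1 the set $\{D(\gamma,I_G):\gamma\in\mathcal T\}$ has Gaussian width at most $r^3$. By Sudakov's inequality, it has an $N^{-1/4}$-net of log-cardinality at most $Cr^6\sqrt N$. Assignments within that distance differ in at most $\sqrt N$ units. Hence, w.p.a.1,
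$$\log|\mathcal T|\le N^{0.51}.\tag{11}$$

*Step 5: the remainder on $\mathcal T$.* For independent centered $\zeta_k$ and $M$ coefficient vectors $c$, symmetrization and Hoeffding's inequality give
$$E\max_c\Big|\sum_kc_k\zeta_k\Big|\le C\sqrt{\log2M}\;E\max_c\Big(\sum_kc_k^2\zeta_k^2\Big)^{1/2}.$$
The first two terms of (9) are linear in $a$. Apply this bound to their coefficients given $\varepsilon$, which fixes $\mathcal T$. Uniformly over $\mathcal T$, each coefficient is $O_p(N^{0.255-1/2+\iota})$. Thus w.p.a.1 $|\mathcal M-\mathcal M^*|\le N^{-1/5}$ on $\mathcal T\times\{\|a\|\le r\}$. Since $\mathcal M(\hat\gamma,\hat a)\ge\mathcal M(\gamma^*,a^*)$, (8) follows. ∎

### B.2 Proof of Theorem 1

Part (a) is Lemma B.1. By Lemma B.2, Proposition A.3 applies. The columns of $\hat W_J$ after $\hat a$ are the $\xi_v$ of $J$ random batches, and they are tight by (3).

By Lemma A.2 and Chebyshev's inequality, $\hat W_J\hat W_J'\succeq4I$ with probability at least $1-C/J-o(1)$. Given any bounded Lipschitz function of finitely many columns, multiply it by a Lipschitz cutoff in the smallest singular value of $\hat W_J$, and let $J\to\infty$. This removes the support restriction in Proposition A.3. Taking $\Pi$ to be a permutation shows that $\hat a$ is tight.

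Along a further subsequence of any subsequence, $\mathcal I_N$ and the columns converge jointly to $(\mathcal I,W_1,W_2,\dots)$. The limit law is invariant under rotations of finitely many columns. By de Finetti's theorem, the $W_k$ are iid given $\mathcal I$ and their directing measure.

Freedman (1962) shows that a rotation-invariant infinite real sequence is a scale mixture of iid centered Gaussians. Apply this to $(c'W_k)_k$ for all rational $c$. The directing measure must be $N(0,\Omega)$ for a random matrix $\Omega$.

By (2), the average of $|c'\xi_v|$ over all batches differs from its average over $J$ random batches by $O_p(J^{-1/2})$, uniformly in $N$. Letting $J\to\infty$ shows that $m_\xi(c)^2\to c'\Omega c$ and $\Omega_N\to\Omega$ in law, jointly with the variables above.

The same argument applies to bounded continuous functions of $\xi_v$. With Lemma A.2, it gives $\Omega\succeq c_1I$. This proves (c) and all of (b) except the upper bound.

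For that bound, note that
$$\operatorname{avg}_v(c'\xi_v)^2\le\frac{\|\varepsilon\|^2_{op}}{|\mathcal V|}\sum_gc_g^2N/N_g.$$
Finite fourth moments imply $\|\varepsilon\|_{op}^2/T\to_p(1+\sqrt\rho)^2$ (Yin, Bai and Krishnaiah, 1988). Truncate the squares, pass to the limit and remove the truncation. With $p_g$ the limiting shares,
$$c'\Omega c\le(b/b')(1+\sqrt\rho)^2\sum_gc_g^2/p_g\quad\text{almost surely.}$$
By uniqueness of Laplace transforms, the law of $c'\Omega c$ given $\mathcal I$ is determined by the law of $(c'W_1,\mathcal I)$. That law does not depend on the scheme. We may therefore take $b'=b-G^0$ and let $b\to\infty$. ∎

### B.3 Proof of Theorem 2

Theorem 1 and Lemma B.1 give $W(\Omega_N)\to_d\chi^2_q$ and
$$W(\hat\Omega_0)\le\{(1+\sqrt\rho)^2+o_p(1)\}W(\Omega_N).$$
This proves (a).

With bars denoting means over estimated groups,
$$\hat\eta_{gt}=\bar\eta^0_{gt}+\bar\varepsilon_{gt}-\bar X_{gt}'\{\hat\theta_g-\theta_g^0(\hat\gamma)\}.$$
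After multiplication by $\sqrt N$, the last term has mean square $O_p(1/T)$ over $t$.

In (b), the normalized pair differences form a contrast scheme for any even $b>G^0$. They remove $\sqrt N\bar\eta^0_{gt}$ up to $o(1)$, so $\hat\Omega-\Omega_N\to_p0$. If $G=G^0$ and each class is one group, then w.p.a.1 $\hat\gamma$ is the true partition. At that partition the $\xi_v$ are independent across batches and asymptotically $N(0,\operatorname{diag}(N/N_g))$. Hence $\Omega_N-\hat\Omega_0\to_p0$.

In (c), $\bar\eta^0_{gt}$ is common to all groups and cancels. With $A=I-1_Ge_1'$, Theorem 1(b) gives $\hat\Omega-A\Omega_NA'\to_p0$. Since $R(A\otimes I_K)=R$, the claim follows. ∎

### B.4 Proof of Theorem 3

Use the scheme of coordinate vectors, and put $c=(1,-1)'$. Then $W(\hat\Omega_0)=\kappa_NW(\Omega_N)$, where $\kappa_N=c'\Omega_Nc/c'\hat\Omega_0c$. By Theorem 1, the two factors are asymptotically independent. It suffices to show $\kappa_--o_p(1)\le\kappa_N\le\kappa_++o_p(1)$.

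Let $\nu_\gamma$ be the centered indicator of the first group, scaled to unit norm. By Theorem 1(b),
$$\kappa_N=(\pi/2)(\|\varepsilon'\nu_{\hat\gamma}\|_1/T)^2+o_p(1).$$
Given $\varepsilon\varepsilon'$, the set $\mathcal T$ is fixed and each $\varepsilon'\nu_\gamma$ has a uniform direction. Concentration on the sphere, (11) and a union bound give $\|\varepsilon'\nu_\gamma\|_1/\|\varepsilon'\nu_\gamma\|=\sqrt{2T/\pi}\,(1+o_p(1))$, uniformly over $\mathcal T$. Also $\hat\gamma\in\mathcal T$, and $\mathcal H(\gamma)-\|\varepsilon'\nu_\gamma\|^2$ does not depend on $\gamma$. Therefore
$$\kappa_N=T^{-1}\max_\gamma\|\varepsilon'\nu_\gamma\|^2+o_p(1).$$

For the upper bound, let $\zeta\sim N(0,I_N)$. The Gaussian comparison inequality of Chevet and Gordon gives
$$E\max_\gamma\|\varepsilon'\nu_\gamma\|\le\sqrt T+E\max_\gamma\nu_\gamma'\zeta.$$
The last maximum is attained by thresholding $\zeta$. With $\varphi$ and $\Phi$ the standard normal density and distribution function, $N^{-1/2}$ times its mean tends to
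$$\max_x\frac{\varphi(x)}{\sqrt{\Phi(x)\{1-\Phi(x)\}}}=\sqrt{2/\pi}.$$
Gaussian concentration then yields $\kappa_+$.

For the lower bound, the compression of $\varepsilon\varepsilon'$ to $1_N^\perp$ is a Wishart matrix. Its top eigenvector $v$ is uniform on the unit sphere of that space, and its top eigenvalue is $T\{(1+\sqrt\rho)^2+o_p(1)\}$. Split the units by the signs of $v$. This split is feasible w.p.a.1, and $(\nu_\gamma'v)^2\to_p2/\pi$.

Given $v$ and the eigenvalues, the other eigenvectors are Haar distributed. The component of $\nu_\gamma$ orthogonal to $v$ therefore has Rayleigh quotient $T(1+o_p(1))$. Hence
$$\kappa_N\ge\tfrac2\pi(1+\sqrt\rho)^2+1-\tfrac2\pi-o_p(1)=\kappa_--o_p(1).\qquad∎$$
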